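# A short convergence proof for the primal power affine scaling method

Claude

*Autonomous unpublished manuscript*

The primal power affine scaling method replaces the scaling matrix $X$ of Dikin's method by $X^r$. For $r>1$, Saigal gave a constant and a variable step size rule under which, without non-degeneracy, the primal sequence converges to the relative interior of the optimal primal face and the dual sequence to the power center of the optimal dual face. We give a short, self-contained proof of both results. As in his work, the constraint matrix has full row rank, the objective is not constant, and the method, started at an interior point, generates an infinite sequence with objective values bounded below. The proof rests on one orthogonality relation and one inequality in a single variable. It applies to every $r>1/2$ and allows every constant step size $0<\alpha\le 2/(2r+1)$. An example shows that with any larger constant step size the dual sequence can miss the power center.

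**Keywords:** Linear programming, affine scaling methods, degeneracy, power center, merit function, step size.

## 1. Introduction

Let $A$ be an $m\times n$ matrix. Our subject is the linear program

$$\text{minimize } c^Tx \quad\text{subject to } Ax=b,\ x\ge 0, \tag{1}$$

together with its dual

$$\text{maximize } b^Ty \quad\text{subject to } A^Ty+s=c,\ s\ge 0. \tag{2}$$

The following hypotheses are in force throughout.

**ASSUMPTION 1.** Problem (1) has a feasible point $x^0>0$.

**ASSUMPTION 2.** $c^Tx$ takes more than one value on the feasible set of (1).

**ASSUMPTION 3.** The rows of $A$ are linearly independent.

The affine scaling method is due to Dikin [2]. Tseng and Luo [9] showed that its primal sequence converges even on degenerate problems. To identify the limit, Tsuchiya [10] introduced a local potential function. With it, Tsuchiya and Muramatsu [11] proved convergence of the primal and dual sequences to optimality when each step covers a fixed fraction $\alpha\le 2/3$ of the distance to the boundary. Monteiro, Tsuchiya and Wang [5] and Saigal [6] simplified that proof. Hall and Vanderbei [4] showed that the dual sequence can diverge when $\alpha>2/3$.

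Saigal [7] introduced the power variant, which has a parameter $r$ and reduces to Dikin's method at $r=1$. His main theorem [7, theorem 24] establishes convergence to optimality for $r>1$ and a constant step size satisfying

$$\frac{\alpha}{(1-\alpha)^{2r}}<\frac{2}{2r-1}. \tag{3}$$

A companion result [7, theorem 28] does so for a variable step size, whose limit can be placed arbitrarily close to $2/(2r+1)$. The proofs compare the affine scaling step with a Newton step for an auxiliary centering problem, and they import two basic estimates from [6]. Barbara [1] later treated what is, in our notation, the range $1/2<r<1$ with $\alpha<2/3$.

We prove Saigal's two theorems, under his assumptions 1–4, for all $r>1/2$. Assumption 4, stated in section 2, says that the iterates form an infinite sequence with objective values bounded below. Theorem 7 replaces (3) by the weaker condition $\alpha\le 2/(2r+1)$. For $r=2$ this raises the bound from about $0.23$ to $0.4$, and for $r=1$ it is the bound of [11]. We have not found this range of constant step sizes in the literature for $r\ne1$. Theorem 8 covers the variable step size, which is defined by an equation; we take the least root if there are several.

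The normalized iterates and the merit function below come from [7]. The plan of showing that such a function decreases up to a summable error goes back to [10, 11, 5, 6]. The simplification has two sources:

1. We show, before using the merit function, that the normalized iterates stay in a compact set on which it is continuous. No estimate of the amount of decrease is then needed, only the equality case of an inequality.
2. That inequality involves one variable. Summed over the coordinates, its right side is nearly zero because of an exact orthogonality relation.

Newton's method, the auxiliary centering problem and the perturbation analysis of its optimality conditions all disappear. The only result on linear programming that we quote is the complementary slackness theorem.

Section 2 describes the method and proves that the primal sequence converges. Section 3 proves convergence to optimality. Section 4 shows that the bound $2/(2r+1)$ is sharp, and section 5 contains some remarks.

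Our notation is as follows. For a vector $v$, $\phi(v)=\max_j v_j$, and $v_N$ is the subvector indexed by $N$. We put $X_k=\operatorname{diag}(x^k)$. Constants in $O(\cdot)$ do not depend on $k$, and $a_k\asymp1$ means that $a_k$ lies between two positive constants. Within a proof we omit the iteration index $k$ when no confusion can arise. Throughout,

$$p=2r-1>0 .$$

## 2. The method and its primal sequence

Starting from $x^0$, iteration $k$ performs the following steps.

**Step 1.** Dual estimate:

$$y^k=(AX_k^{2r}A^T)^{-1}AX_k^{2r}c,\qquad s^k=c-A^Ty^k .$$

If $s^k\le0$, stop; problem (1) is unbounded.

**Step 2.** Next point: choose a step size $\alpha_k\in(0,1)$ and set

$$d^k=X_k^{p+1}s^k,\qquad \gamma_k=\frac{\alpha_k}{\phi(X_k^{p}s^k)},\qquad x^{k+1}=x^k-\gamma_kd^k .$$

The version in [7] has one further test, which ends the run at an optimal point. It plays no role under the next assumption, which is also made there.

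**ASSUMPTION 4.** The method does not stop, and $\{c^Tx^k\}$ is bounded below.

Step 1 gives $Ad^k=0$, so every $x^k$ is feasible and positive. We repeatedly use the fact that

$$s^Tz=c^Tz\qquad\text{whenever } s=c-A^Ty \text{ and } Az=0. \tag{4}$$

In particular,

$$c^Td^k=(s^k)^Td^k=\sum_j (x^k_j)^{p+1}(s^k_j)^2>0, \tag{5}$$

so $\{c^Tx^k\}$ is strictly decreasing.

The two bounds in the next lemma are known. The first is due to Dikin [3] (see [12]), and the second to Tseng and Luo [9]. We obtain both from the finiteness of the set of sign patterns, a device also used by Stewart [8] to bound scaled projections.

**LEMMA 1**

There is a constant $C$ such that $\|s^k\|_1\le C$ and $\|d^k\|_1\le C\,c^Td^k$ for all $k$.

*Proof*

The vectors $s^k$ and $d^k$ have the same sign pattern in $\{-,0,+\}^n$. Given $k$, let $l$ be the first iteration at which this pattern occurs. Only finitely many indices $l$ arise. Let $\mu>0$ be the least absolute value of a nonzero entry of the corresponding vectors $s^l$ and $d^l$. By (4) and the agreement of signs,

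$$c^Td^l=(s^k)^Td^l\ge\mu\|s^k\|_1,\qquad c^Td^k=(s^l)^Td^k\ge\mu\|d^k\|_1 . \qquad\square$$

**COROLLARY 2**

The sequence $\{x^k\}$ converges to a feasible point $x^*$. With $\Delta_k=c^T(x^k-x^*)>0$, we have $\|x^k-x^*\|_1\le C\Delta_k$.

*Proof*

Lemma 1 gives $\|x^i-x^{i+1}\|_1\le C(c^Tx^i-c^Tx^{i+1})$. Sum over $i\ge k$ and use assumption 4. $\square$

## 3. Convergence to optimality

Let $J$ be the set of indices $j$ for which $s_j$ is not identically zero on the optimal dual face. The *power center* of that face is the point of it, with $s_J>0$, that maximizes the strictly concave function

$$\Psi(s_J)=\sum_{j\in J}\int_1^{s_j}u^{-1/p}\,du .$$

For $r>1$ this amounts to maximizing $\sum_{j\in J} s_j^{2(r-1)/(2r-1)}$, which is the definition in [7]. For $r=1$ it gives the analytic center. Existence of the center will follow from the proof. The conclusion we seek is:

> **(C)** $x^k\to x^*$ and $(y^k,s^k)\to(y^*,s^*)$, where $x^*$ lies in the relative interior of the optimal primal face, $(y^*,s^*)$ is the power center of the optimal dual face, and $x^*+s^*>0$.

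### 3.1. THE NORMALIZED SEQUENCES

Let $B=\{j:x_j^*>0\}$ and $N=\{j:x^*_j=0\}$, and define

$$v^k=\frac{x^k-x^*}{\Delta_k},\qquad \xi^k=\gamma_kX_k^ps^k,\qquad t_k=1-\frac{\Delta_{k+1}}{\Delta_k},\qquad \lambda_k=\gamma_k\Delta_k^p .$$

One step multiplies $x_j$ by $1-\xi_j$ and $\Delta$ by $1-t$. Moreover $\phi(\xi^k)=\alpha_k$ and $0<t_k<1$. The sequences $\{s^k\}$ and $\{v^k\}$ are bounded, by section 2. For $j\in N$ we have $v_j^k>0$ and

$$\xi^k_j=\lambda_k (v^k_j)^p s^k_j,\qquad v_j^{k+1}=v_j^k\,\frac{1-\xi^k_j}{1-t_k}. \tag{6}$$

Finally, (4) gives

$$s^Tv^k=1\qquad\text{for every } k \text{ and every } s \text{ of the form } c-A^Ty. \tag{7}$$

**LEMMA 3**

Suppose that $\inf_k\alpha_k>0$.

1. $N\neq\varnothing$, $\lambda_k\asymp1$, $t_k\asymp1$ and $s_B^k=O(\Delta_k^{p+1})$.
2. If also $\sup_k\alpha_k<1$, then $v_j^k\asymp1$ for each $j\in N$, and $1-t_k\asymp 1$.

*Proof*

For $j\in B$ we have $x_j^k\asymp1$, so $\xi_j=(x_j^k-x_j^{k+1})/x_j^k=O(\Delta_k)$. Hence, for large $k$, the largest component of $\xi$ has an index $j\in N$, and $\alpha_k=\lambda v_j^ps_j=O(\lambda)$. Thus $\lambda$ is bounded away from zero. It follows that

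$$s_j=\frac{\xi_j\Delta^p}{\lambda x_j^p}=O(\Delta^{p+1})\qquad\text{for } j\in B .$$

Now (7) gives $s_N^Tv_N\to1$. So for each large $k$ some $j\in N$ has $s_jv_j\ge1/(2n)$. Both factors are bounded, so both exceed a fixed positive constant. For this $j$, (5) gives

$$1>t=\frac{\gamma\,c^Td}{\Delta}\ge\lambda v_j^{p+1}s_j^2 .$$

This bounds $\lambda$ above and $t$ away from zero, and proves part 1.

For part 2, let $j\in N$. By part 1 and (6), there is a $\delta>0$ such that $v^k_j\le\delta$ implies $\xi^k_j\le t_k$, and hence $v_j^{k+1}\ge v_j^k$. In all cases $v_j^{k+1}\ge(1-\alpha_k)v_j^k$. By induction,

$$v_j^k\ge\min\{v_j^0,\ (1-\sup\nolimits_i\alpha_i)\,\delta\}.$$

Finally, (6) gives $1-t_k\ge(1-\alpha_k)v_j^k/v_j^{k+1}$. $\square$

### 3.2. AN INEQUALITY IN ONE VARIABLE

For $v>0$ put $f(v)=\int_v^1u^{-p}\,du$. For $t\in(0,1)$ and $\xi<1$ put

$$g_t(\xi)=\frac{2\xi-t}{t}-\Big(\frac{1-t}{1-\xi}\Big)^p .$$

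The function $g_t$ is strictly concave, and $g_t(t)=0$. We call a pair $(t,\alpha)\in(0,1)^2$ *safe* if $t\ge\alpha$ or $g_t(\alpha)\ge0$. The safe pairs form a relatively closed subset of $(0,1)^2$.

**LEMMA 4**

Let $(t,\alpha)$ be safe. Put $\kappa=0$ if $t\ge\alpha$, and $\kappa=1/(t(1-t))$ otherwise. Then for all $\xi\le\alpha$,

$$f\Big(\frac{1-\xi}{1-t}\Big)\le\kappa\,\xi(\xi-t), \tag{8}$$

with equality only at $\xi=t$.

*Proof*

Both sides vanish at $\xi=t$. If $t\ge\alpha$ and $\xi\ne t$, then the argument of $f$ exceeds $1$, so the left side is negative.

If $t<\alpha$, the right side minus the left side has derivative $g_t(\xi)/(1-t)$. Since $g_t$ is strictly concave and $g_t(t)=0\le g_t(\alpha)$, this derivative is negative on $(-\infty,t)$ and positive on $(t,\alpha)$. $\square$

**LEMMA 5**

A pair $(t,\alpha)\in(0,1)^2$ is safe if either of the following holds:

1. $\alpha\le 2/(p+2)$.
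2. $p\,t(1-t)^p\le2(1-\alpha)^{p+1}$.

*Proof*

We may assume that $h=\alpha-t>0$. Condition 1 says that $p/(1-\alpha)\le2/\alpha$. Using $\log(1+u)\le u$ for $u\ge 0$ and $2u\le\log\frac{1+u}{1-u}$ for $0\le u<1$, we obtain

$$p\log\frac{1-t}{1-\alpha}\le\frac{ph}{1-\alpha}\le\frac{2h}{\alpha}\le\log\frac{\alpha+h}{\alpha-h}=\log\frac{2\alpha-t}{t},$$

which is $g_t(\alpha)\ge0$. Condition 2 says that $g_t'(\alpha)\ge0$, and then concavity gives $g_t(\alpha)\ge g_t(t)=0$. $\square$

### 3.3. THE MERIT FUNCTION

We use the merit function $F_k=\sum_{j\in N}f(v_j^k)$. Up to an affine change, it is Saigal's function $\sum_{j\in N} (v^k_j)^{-2(r-1)}$ when $r>1$, and the local potential function when $r=1$.

**PROPOSITION 6**

Suppose that $0<\inf_k\alpha_k\le\sup_k\alpha_k<1$ and that $(t_k,\alpha_k)$ is safe for all large $k$. Then (C) holds, and $t_k-\alpha_k\to0$.

*Proof*

By lemma 3, $\{F_k\}$ is bounded. Since $f(\rho v)-f(v)=v^{1-p}f(\rho)$, relation (6) gives

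$$F_{k+1}-F_k=\sum_{j\in N}v_j^{1-p}f\Big(\frac{1-\xi_j}{1-t}\Big). \tag{9}$$

By (7), $s^k$ is orthogonal to $v^k-v^{k+1}$. Together with (6) and lemma 3, this gives

$$\begin{aligned}
\sum_{j\in N}v_j^{1-p}\xi_j(\xi_j-t)&=\lambda(1-t)\,s_N^T(v_N^k-v_N^{k+1})\\
&=-\lambda(1-t)\,s_B^T(v_B^k-v_B^{k+1})=O(\Delta_k^{p+1}).
\end{aligned} \tag{10}$$

Apply (8) to each term of (9). The factor $\kappa$ is bounded by lemma 3, so (10) yields $F_{k+1}-F_k\le O(\Delta_k^{p+1})$. These bounds are summable, because $t_k\asymp1$ makes $\Delta_k$ decrease geometrically. Hence $\{F_k\}$ converges, and both (9) and (10) tend to zero.

Let $(\bar s,\bar v,\bar\lambda,\bar t,\bar\alpha)$ be any cluster point of the bounded sequence $(s^k,v^k,\lambda_k,t_k,\alpha_k)$. By lemma 3, $\bar s_B=0$, $\bar v_N>0$, $\bar\lambda>0$ and $0<\bar t<1$. The pair $(\bar t,\bar\alpha)$ is safe. The numbers $\bar\xi_j=\bar\lambda\bar v_j^p\bar s_j$, $j\in N$, have maximum $\bar\alpha$. Passing to the limit in (9) and (10), we get

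$$\sum_{j\in N}\bar v_j^{1-p}f\Big(\frac{1-\bar\xi_j}{1-\bar t}\Big)=0=\sum_{j\in N}\bar v_j^{1-p}\bar\xi_j(\bar\xi_j-\bar t).$$

So (8) holds with equality for every $j\in N$, which forces $\bar\xi_j=\bar t$. Therefore $\bar\alpha=\bar t$ and

$$\bar s_j=(\bar t/\bar\lambda)\,\bar v_j^{-p}>0\qquad\text{for all } j\in N. \tag{11}$$

As a limit of vectors $s^k$, the vector $\bar s$ has the form $c-A^T\bar y$. Thus $(\bar y,\bar s)$ is dual feasible and strictly complementary to $x^*$. By complementary slackness, both points are optimal, and the optimal faces consist of the feasible points with $x_N=0$ and with $s_B=0$, respectively. In particular, $x^*$ is in the relative interior of the optimal primal face, and $J=N$.

For any $(y,s)$ on the optimal dual face, (7) gives $s_N^T\bar v_N=1=\bar s_N^T\bar v_N$. By (11), $\nabla\Psi(\bar s_N)$ is a multiple of $\bar v_N$, so it is orthogonal to $s_N-\bar s_N$. Strict concavity now shows that $(\bar y,\bar s)$ is the unique maximizer of $\Psi$, that is, the power center.

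Since the cluster point was arbitrary, $\{s^k\}$ converges and $t_k-\alpha_k\to0$. By assumption 3, $\{y^k\}$ converges as well. $\square$

### 3.4. THE TWO STEP SIZE RULES

The main theorem is now immediate.

**THEOREM 7**

Let $r>1/2$, let assumptions 1–4 hold, and suppose that

$$\inf_k\alpha_k>0\qquad\text{and}\qquad \alpha_k\le\frac{2}{2r+1}\quad\text{for all } k .$$

Then $\{x^k\}$ converges to a point in the relative interior of the optimal primal face, and $\{(y^k,s^k)\}$ converges to the power center of the optimal dual face. The two limits are strictly complementary. For a constant step size $\alpha$, we also have $\Delta_{k+1}/\Delta_k\to1-\alpha$.

*Proof*

We have $2/(2r+1)=2/(p+2)<1$. By part 1 of lemma 5, every pair $(t_k,\alpha_k)$ is safe, so proposition 6 applies. $\square$

Condition (3) implies $\alpha/(1-\alpha)<2/(2r-1)$, that is, $\alpha<2/(2r+1)$. Thus theorem 7 contains theorem 24 and proposition 25 of [7].

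Saigal's variable rule [7, (50)–(52)] can take steps longer than $2/(2r+1)$, so it needs a separate check. Fix $0<\beta<2/p$ and $0<\alpha^*\le2/(p+2)$. (In [7], $\beta=2/p-\theta$ and $\alpha^*$ satisfies (3).) At iteration $k$, put

$$\tau_k=\frac{c^Td^k}{\phi(X_k^ps^k)\,(x^k)^Ts^k},$$

and consider the equation

$$\frac{\tau_ka\,(1-\tau_ka)^p}{(1-a)^{p+1}}=\beta,\qquad 0<a<\min\{1,1/\tau_k\}. \tag{12}$$

The rule sets $\alpha_k=\max\{\alpha^*,\alpha_k'\}$, where $\alpha_k'$ solves (12). When $0<\tau_k\le1$, the left side increases from $0$ to $\infty$, so there is exactly one root. The other cases are not discussed in [7]. We take the least root if there are several, and we set $\alpha_k=\alpha^*$ if there is none or if $(x^k)^Ts^k\le0$.

**THEOREM 8**

Let $r>1/2$, let assumptions 1–4 hold, and let $\alpha_k$ be chosen by this rule. Then (C) holds, and $\alpha_k\to\max\{\alpha^*,\beta/(1+\beta)\}$.

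*Proof*

Since $\alpha_k\ge\alpha^*$, part 1 of lemma 3 applies. With (7), it gives $(x^k)^Ts^k=\Delta_k+(x^*)^Ts^k=\Delta_k(1+o(1))$. Hence

$$\hat t_k:=\tau_k\alpha_k=\frac{t_k\Delta_k}{(x^k)^Ts^k}=t_k+o(1).$$

Whenever $\alpha_k>\alpha^*$, equation (12) reads

$$\hat t_k(1-\hat t_k)^p=\beta(1-\alpha_k)^{p+1}. \tag{13}$$

We also note that along any subsequence on which $\tau_k\to1$, the left side of (12) tends to $a/(1-a)$, locally uniformly on $[0,1)$. On such a subsequence the least root therefore exists eventually and tends to $\beta/(1+\beta)$.

Suppose that $\alpha_k\to1$ along a subsequence. Since $t_k\asymp1$, relation (13) forces $\hat t_k\to1$, and so $\tau_k\to1$. Then $\alpha_k'\to\beta/(1+\beta)<1$, a contradiction. Thus $\sup_k\alpha_k<1$.

If $\alpha_k=\alpha^*$, then $(t_k,\alpha_k)$ is safe by part 1 of lemma 5. For the remaining $k$, once $k$ is large, (13) and $p\beta<2$ give

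$$p\,t_k(1-t_k)^p=p\beta(1-\alpha_k)^{p+1}+o(1)\le2(1-\alpha_k)^{p+1},$$

so the pair is safe by part 2. Proposition 6 now yields (C) and $t_k-\alpha_k\to0$. The latter gives $\tau_k\to1$, and hence the limit of $\alpha_k$. $\square$

## 4. Sharpness of the step size

The following example is in the spirit of the one given by Hall and Vanderbei [4] for $r=1$.

**PROPOSITION 9**

Let $r>1/2$, and use a constant step size with $2/(2r+1)<\alpha<1$. For the problem

$$\text{minimize } x_1+x_2+x_3\quad\text{subject to } x_1+x_2-x_3=0,\ x\ge0,$$

there is a starting point for which assumptions 1–4 hold but the dual sequence does not converge to the power center.

*Proof*

The dual slacks are $s=(1-y,1-y,1+y)$, and every $y\in[-1,1]$ is optimal. The power center satisfies $2s_1^{-1/p}=s_3^{-1/p}$, that is, $s_3/s_1=2^{-p}$.

Consider an iterate $x$ with $x_2=\rho x_1$, where $0<\rho<1$. From $Ad=0$ we find that $s>0$ and

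$$\frac{s_3}{s_1}=\frac{1+\rho^{p+1}}{(1+\rho)^{p+1}}>2^{-p}. \tag{14}$$

Consequently $X^ps$ is a positive multiple of $\big(1,\ \rho^p,\ (1+\rho^{p+1})/(1+\rho)\big)$, whose first entry is the largest. The step therefore multiplies $x_1$ by $1-\alpha$ and $x_2$ by $1-\alpha\rho^p$. The new iterate has $x_1=\rho x_2$ exactly when

$$\rho^2(1-\alpha\rho^p)=1-\alpha .$$

The left side vanishes at $\rho=0$. At $\rho=1$ it equals $1-\alpha$ and has derivative $2-(p+2)\alpha<0$. So the equation has a root $\rho\in(0,1)$.

Start at $x^0=(1,\rho,1+\rho)$. By symmetry, $x_1$ and $x_2$ exchange roles at every step, and (14) holds with the same $\rho$ for all $k$. $\square$

## 5. Concluding remarks

Under assumptions 1–4, a single argument gives convergence to optimality for all $r>1/2$, with either of the step size rules of section 3.4. The constant $2/(2r+1)$ enters through lemma 5. It is the largest $\alpha$ for which $g_\alpha'(\alpha)\ge0$, and beyond it the normalized iterates in section 4 have a cycle of length two. That example concerns only the identity of the dual limit. It leaves open whether the primal limit remains optimal for longer steps.

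The alternative $t\ge\alpha$ in the definition of a safe pair has a purpose. Lemma 21 of [7] asserts that $t_k\le\alpha_k$ for large $k$, by extending the step to the boundary. That reasoning needs $c^Tx^*$ to be a lower bound for the objective on the feasible set, which is not yet known at that stage. Lemma 4 avoids the question: when $t_k\ge\alpha_k$, no term of the merit function increases.

Finally, section 5 of [7] studies a different, accelerated algorithm whose step sizes tend to one along a subsequence. We make no claim about that algorithm or its superlinear rates.
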